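# The Degree Cost of Smoothness in Sorting-Canonicalized Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting makes any base function permutation invariant, but the resulting model is usually not differentiable. Tahmasebi and Jegelka (2025) characterized when it is $C^k$ and examined linear and quadratic base functions. We determine what their conditions cost for polynomials of every degree. Let $k\ge1$ and $r=\lceil k/2\rceil$, and let there be $d\ge r+1$ scalar inputs. Polynomial features with $C^k$ canonicalization can separate all orbits, with a full-rank Jacobian at every input without ties, if and only if their degree is allowed to reach
$$d+1-\lfloor d/(r+1)\rfloor .$$
Degree one suffices without smoothness, and group averaging needs degree $d$. The lower bound occurs at arithmetic progressions. For fixed $k$, almost every input is already determined at degree $\Theta(\log d)$. However, bounded differentiable features of degree at most $c(d/\log d)^{2/3}$ need a readout with Lipschitz constant $\exp(\Omega(d^{2/3}))$ to uniformly approximate the alternating sum of the sorted inputs. The proofs rest on an explicit basis for all polynomials with $C^k$ canonicalization.

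## 1 INTRODUCTION

Symmetry can be built into a model by averaging over a group or by canonicalization, which replaces each input with a chosen representative of its orbit (Kaba et al., 2023). For permutations of $d$ numbers, the representative is the sorted vector and the model is $f\circ\operatorname{sort}$ for some base function $f$.

Sorting saves both computation and model complexity. The $d$ linear functions $x_1,\dots,x_d$, applied after sorting, determine the orbit. Averaged polynomials need degree $d$ for the same task, because a symmetric polynomial of smaller degree depends on fewer than $d$ power sums.

Order statistics, however, are not differentiable at ties. Tahmasebi and Jegelka (2025) showed that smoothness of the whole model is equivalent to linear conditions on $f$ along the boundary of the sorted region. They found these conditions very restrictive in degrees one and two. The conditions concern only a set of measure zero, so one might hope that a slightly higher degree restores the advantage of sorting.

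We show that, for stable recovery of all inputs without ties, one derivative reduces this advantage from a factor of $d$ to less than two. Our contributions are as follows.

- **Classification.** We give a basis of the polynomials with $C^k$ canonicalization, for every degree, dimension and $k\ge1$ (Theorem 1).
- **An exact threshold.** This is our main result. For $d\ge r+1$, where $r=\lceil k/2\rceil$, the least degree at which these polynomials separate orbits and have full rank away from ties is $d+1-\lfloor d/(r+1)\rfloor$ (Theorem 2).
- **Typical inputs.** We compute the generic rank in every degree. For fixed $k$, logarithmic degree is necessary and sufficient to determine almost every orbit (Theorem 3).
- **Approximation.** Up to degree $c(d/\log d)^{2/3}$, there are two inputs on which all bounded differentiable features are exponentially close, although the alternating sum of order statistics differs by one (Theorem 4).

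## 2 RELATED WORK

Dym et al. (2024) proved that many actions have no continuous canonicalization, and Sverdlov et al. (2026) relate the regularity of a canonicalization to generalization bounds. Sorting is an isometry from the orbit space, so it is optimal in the latter framework. The closest work to ours is Tahmasebi and Jegelka (2025), whose Section 5.1 treats $k=1$ and degrees at most two.

Power sums underlie the universality of Deep Sets (Zaheer et al., 2017). Hordan et al. (2026) give quadratic degree bounds for separating point clouds up to rotations and permutations. Those results concern invariant polynomials. Our models are only piecewise polynomial, and they can separate orbits in smaller degree than invariant polynomials can.

Imposing our divisibility conditions for all transpositions defines the quasi-invariants of Chalykh and Veselov (1990); see also Feigin and Veselov (2002). Sorting imposes them only for adjacent transpositions, which gives a larger algebra.

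Several of our tools are classical. Iterated integrals go back to Chen (1957), and we use their shuffle structure (Ree, 1958; Radford, 1979). The polynomials they define on piecewise linear paths are studied by Améndola et al. (2019) and Lotter and Preiß (2025). Our upper bound adapts the sign-change method for moment problems (Karlin and Studden, 1966). Our recovery formula combines Gram matrices of gradients of invariants (Procesi and Schwarz, 1985) with the matrix pencil idea (Hua and Sarkar, 1990).

## 3 PROBLEM STATEMENT

### 3.1 Preliminaries

Fix $k\ge1$ and put $r=\lceil k/2\rceil$. Sorting maps $\mathbb R^d$ onto the chamber $\mathcal C=\{x_1\le\dots\le x_d\}$, whose interior is $\mathcal C^\circ$. Let $\tau_i$ exchange coordinates $i$ and $i+1$, and let $p_j=\sum_i x_i^j$. For $j\ge0$, the symbol $u_+^j$ means $u^j$ if $u\ge0$ and $0$ otherwise.

**Definition 1.** A polynomial $f$ is *admissible* if $f\circ\operatorname{sort}\in C^k(\mathbb R^d)$. The admissible polynomials of degree at most $m$ form a vector space $\mathcal F_{d,m}$. The *feature map* $\Phi_m$ lists a basis of this space.

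For polynomials, the smoothness criterion of Tahmasebi and Jegelka takes the following form.

**Proposition 1.** *For a polynomial $f$, the following are equivalent:*

1. *$f$ is admissible;*
2. *$(x_{i+1}-x_i)^{2r}$ divides $f-f\circ\tau_i$ for every $i<d$;*
3. *$(x_{i+1}-x_i)^{2r+1}$ divides $f-f\circ\tau_i$ for every $i<d$.*

Appendix A gives a direct proof. It follows that $\mathcal F_{d,m}$ is preserved by the substitutions $x\mapsto\alpha\mathbf 1+\beta x$. Admissible polynomials are also closed under products.

### 3.2 Smoothness and Expressivity

A model built from admissible features has the form $\rho\circ\Phi_m\circ\operatorname{sort}$, where $\rho$ is a readout. We place no limit on the number of features.

**Definition 2.** The map $\Phi_m$ is *regularly separating* if it is injective on $\mathcal C$ and its Jacobian has rank $d$ everywhere on $\mathcal C^\circ$.

Injectivity allows a continuous readout to represent any continuous target on a compact subset of $\mathcal C$. The rank condition then makes the inverse Lipschitz on the image of each compact subset of $\mathcal C^\circ$. Ties must be excluded from that condition, since $\partial_if=\partial_{i+1}f$ when $x_i=x_{i+1}$.

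> What is the least degree $m$ at which $\Phi_m$ is regularly separating?

**Example 1.** The cubic $\sum_{i<j}(x_j-x_i)^3$ is not symmetric. Its canonicalization $\sum_{i<j}|x_i-x_j|^3$ is $C^2$. Thus smooth canonicalization does provide features that group averaging of polynomials cannot.

## 4 MAIN RESULTS

### 4.1 The Admissible Polynomials

For $x\in(-\infty,0]^d$, put $\psi_x(s)=\sum_i(s-x_i)_+^{r-1}$. For a word $a=(a_1,\dots,a_b)$ of nonnegative integers, define
$$I_a(x)=\int_{s_1<\dots<s_b<0}\ \prod_{l=1}^b s_l^{a_l}\psi_x(s_l)\,ds,\qquad w(a)=\sum_{l=1}^b(a_l+r),\tag{1}$$
with $I_\emptyset=1$. We call $w(a)$ the *weight* of $a$. On $\mathcal C\cap(-\infty,0]^d$, the function $I_a$ is a homogeneous polynomial of degree $w(a)$. We use the same symbol for that polynomial on $\mathbb R^d$.

**Theorem 1 (Basis).** *Every $I_a$ is admissible. For all $d\ge1$ and $m\ge0$, the products*
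$$p_1^{n_1}\cdots p_{r-1}^{n_{r-1}}\,I_{(a_1,\dots,a_b)}\quad\text{with}\quad \sum_jn_j+b\le d,\qquad \sum_j jn_j+w(a)\le m,\tag{2}$$
*form a basis of $\mathcal F_{d,m}$.*

Appendix B contains the proof.

### 4.2 The Exact Threshold

**Theorem 2 (Degree threshold).** *Let $d\ge r+1$ and*
$$m^\star=d+1-\Big\lfloor\frac d{r+1}\Big\rfloor=1+\Big\lceil\frac{rd}{r+1}\Big\rceil .$$

*(a) If $m<m^\star$, then every $f\in\mathcal F_{d,m}$ satisfies*
$$\sum_{i=1}^d(-1)^i\binom{d-1}{i-1}\partial_if(x)=0\tag{3}$$
*at every arithmetic progression $x_i=\alpha+i\beta$ with $\beta>0$. In particular, $\Phi_m$ is not regularly separating.*

*(b) If $m\ge m^\star$, then $\Phi_m$ is regularly separating.*

Appendix C contains the proof.

**Remark 1.** Smoothness is imposed at ties, but the obstruction appears where the inputs are evenly spaced. It affects smooth targets too. A step of size $t$ in the direction given by (3) changes $\Phi_m$ by $O(t^2)$, while it changes $p_d$ to first order. So for $m<m^\star$, no Lipschitz readout represents $p_d$ near such a progression.

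### 4.3 Typical Inputs

A *Lyndon word* is a nonempty word that is lexicographically smaller than each of its other cyclic rotations. Put
$$L(m)=\min(m,r-1)+\#\{\text{Lyndon words }a:\ w(a)\le m\}.$$
Let $m_0$ be the least $m$ with $L(m)\ge d$, and let $\lambda>1$ solve $\lambda^r=\lambda^{r-1}+1$.

**Theorem 3 (Generic recovery).** *For $m\ge1$, the generic Jacobian rank of $\Phi_m$ is $\min(d,L(m))$. For fixed $k$ we have $m_0=(1+o(1))\log_\lambda d$. Moreover:*

*(a) If $m<m_0$, almost every $x\in\mathcal C$ has the same features as infinitely many other points of $\mathcal C$.*

*(b) If $m\ge2m_0-1$, every $x\in\mathcal C$ outside a proper algebraic set is distinguished by $\Phi_m$ from all other points of $\mathcal C$.*

Appendix D contains the proof.

### 4.4 Approximation

One might try to avoid Theorem 2 by tolerating a constant error. The next result limits this approach. Write $\|f\|=\max_{\mathcal C\cap[0,1]^d}|f|$, and consider the linear target
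$$A(x)=x_d-x_{d-1}+x_{d-2}-\cdots,$$
which takes values in $[0,1]$ on $\mathcal C\cap[0,1]^d$.

**Theorem 4 (Nearly indistinguishable inputs).** *There are absolute constants $C,c>0$ with the following properties, for every $k\ge1$. For $1\le m\le d$, there are $x^+,x^-\in\mathcal C\cap[0,1]^d$ with $|A(x^+)-A(x^-)|=1$ and*
$$|f(x^+)-f(x^-)|\le(Cd^2)^m e^{-d/(16\sqrt m)}\|f\|\qquad\text{for all }f\in\mathcal F_{d,m}.\tag{4}$$
*Suppose also that $d\ge2$ and $m\le c(d/\log d)^{2/3}$. Let $f_1,\dots,f_N\in\mathcal F_{d,m}$ satisfy $\|f_j\|\le1$. If $|\rho(f_1,\dots,f_N)-A|\le1/3$ on $\mathcal C\cap[0,1]^d$, then the Lipschitz constant of $\rho$ for the maximum norm is at least $\frac13\exp(d^{2/3}/32)$.*

Appendix E contains the proof.

## 5 EXAMPLES AND APPLICATIONS

### 5.1 Low Degrees

By (2), the dimension of $\mathcal F_{d,m}$ is independent of $d$ once $d\ge m$. For $k\in\{1,2\}$ it equals $\sum_{b\le d}\binom mb$, which is $2^m$ in that range.

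A one-letter integral is a multiple of a power sum, and $I_{(0,0)}=I_{(0)}^2/2$. Hence every admissible polynomial of degree at most $2r$ is symmetric.

This corrects one point in Section 5.1 of Tahmasebi and Jegelka (2025). Their count of three parameters for quadratics without constant term is right, but these quadratics are all symmetric. For instance, the condition at $x_1=x_2$ also forces their coefficients $a_{13}$ and $a_{23}$ to agree.

### 5.2 The Threshold in Numbers

For $d=4$ and $k=2$, Theorems 1 and 2 show that $p_1,p_2,p_3$ and $\sum_{i<j}|x_i-x_j|^3$ determine every multiset of four reals. For $d=60$, regular separation requires the following degrees.

| Model | Least degree |
|---|---|
| Sorting, continuous | 1 |
| Sorting, $C^1$ or $C^2$ | 31 |
| Sorting, $C^3$ or $C^4$ | 41 |
| Sorting, $C^5$ or $C^6$ | 46 |
| Group averaging | 60 |

### 5.3 Point Clouds

On clouds contained in the first coordinate axis, lexicographic sorting is ordinary sorting. A polynomial with $C^k$ lexicographic canonicalization therefore restricts to an admissible polynomial. The obstructions in Theorems 2(a) and 4 thus also hold on these clouds, with $d$ the number of points.

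## 6 CONCLUSION AND FUTURE DIRECTIONS

For regular separation by polynomial features, $C^k$ sorting saves exactly $\lfloor d/(r+1)\rfloor-1$ degrees over group averaging when $d\ge r+1$. On almost every input, logarithmic degree suffices for fixed $k$.

We have not determined the least degree for injectivity alone, without the rank condition. Our results place it between $m_0$ and $m^\star$. It is also open whether Theorem 4 extends to degrees proportional to $d$.

# Supplementary Materials

## A Proof of Proposition 1

Put $\epsilon=x_{i+1}-x_i$. With $x_i+x_{i+1}$ and the other variables fixed, $f-f\circ\tau_i$ is odd in $\epsilon$. So conditions 2 and 3 are equivalent. Since $k+1\in\{2r,2r+1\}$, both say that $f$ and $f\circ\tau_i$ have the same derivatives through order $k$ on $\{\epsilon=0\}$.

Near a point of $\mathcal C$ whose only tie is $x_i=x_{i+1}$, the model equals $f$ on one side of this hyperplane and $f\circ\tau_i$ on the other. Hence condition 1 implies the others.

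Conversely, near any $x\in\mathcal C$ the pieces of the model are $f\circ\sigma$, with $\sigma$ in the stabilizer of $x$. This stabilizer is generated by the $\tau_i$ that fix $x$. Each of these preserves the order-$k$ Taylor polynomial of $f$ at $x$. So all pieces meeting at a point have equal derivatives through order $k$ there, and they glue to a $C^k$ function. ∎

## B Proof of Theorem 1

**Part 1: admissibility.** Work in the algebra generated by noncommuting letters $E_0,\dots,E_M$, with words longer than $M$ set to zero. Take $M$ large enough for the word $a$. For a polynomial $q$, define $T_q(u,v)$ by
$$\partial_vT_q(u,v)=T_q(u,v)\,q(v)\sum_jv^jE_j,\qquad T_q(u,u)=1 .$$
This is polynomial in $u$, $v$ and the coefficients of $q$. It satisfies $T_q(u,v)T_q(v,z)=T_q(u,z)$ for all real $u,v,z$.

Put $q_y(s)=(s-y)^{r-1}$, $Q_i=q_{x_1}+\dots+q_{x_i}$ and $x_{d+1}=0$. Splitting (1) at the points $x_i$ shows that $I_a$ is the coefficient of $E_{a_1}\cdots E_{a_b}$ in
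$$T_{Q_1}(x_1,x_2)\cdots T_{Q_d}(x_d,x_{d+1}).$$
Thus $I_a$ is a polynomial, and scaling (1) gives its degree.

Fix $i<d$. Write $u=x_i$, $v=x_{i+1}$ and $Q=Q_{i-1}$, with $Q_0=0$, and abbreviate $T_q(u,v)$ to $T_q$. By the composition rule, exchanging $u$ and $v$ in the product has the effect of replacing the factor $T_{Q+q_u}$ by
$$T_Q\,T_{Q+q_v}^{-1}\,T_{Q+q_u+q_v}.$$
Let $\epsilon=v-u\downarrow0$. Both $q_u$ and $q_v$ have norm $\epsilon^r/r$ in $L^1[u,v]$. Variation of constants gives
$$T_{Q+q}=T_Q+\Lambda(q)+O(\|q\|_1^2),$$
where $\Lambda$ is linear and $\Lambda(q)=O(\|q\|_1)$. The original factor and its replacement therefore both equal $T_Q+\Lambda(q_u)+O(\epsilon^{2r})$. So $\epsilon^{2r}$ divides $I_a-I_a\circ\tau_i$, and Proposition 1 applies.

**Part 2: independence.** Suppose that a combination $F=\sum c_{n,a}p^nI_a$ of the products (2) vanishes. Extend $F$ to finite signed measures $\mu$ on $[-1,0]$ by setting
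$$p_j=\int y^j\,d\mu(y),\qquad\psi(s)=\int(s-y)_+^{r-1}\,d\mu(y).$$
Atoms at zero have no effect on $F$.

For any points $y_1,\dots,y_N\in[-1,0]$, the function $t\mapsto F(\sum_jt_j\delta_{y_j})$ is a polynomial of degree at most $d$. It vanishes at all nonnegative integer vectors with $\sum_jt_j\le d$, since the corresponding input can be padded with zeros. By Newton's forward difference formula, it vanishes identically. Riemann sums then show that $F(\mu)=0$ whenever $\mu$ has a smooth density.

Every smooth $\psi$ on $[-1,0]$ that vanishes near $-1$ arises in this way, from the density $\psi^{(r)}/(r-1)!$. For $1\le j<r$, the moment $p_j$ is a fixed nonzero multiple of $\psi^{(r-1-j)}(0)$. These derivatives can be prescribed by a change of $\psi$ that is arbitrarily small in $L^1$, and each $I_a$ is continuous in $L^1$. Consequently, for each $n$,
$$\sum_ac_{n,a}I_a(\psi)=0\qquad\text{for all }\psi\in L^1[-1,0].$$

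Take $\psi=\sum_{l\le b}t_l\beta_l$, where the $\beta_l$ are bumps of mass one concentrating at points $-1<s_1<\dots<s_b<0$. In the limit, the coefficient of $t_1\cdots t_b$ gives $\sum_ac_{n,a}s_1^{a_1}\cdots s_b^{a_b}=0$, summed over words of length $b$. Hence all $c_{n,a}$ vanish.

**Part 3: dimension.** Call an exponent *low* if it is smaller than $r$. Call a monomial *normal* if its low exponents come first, in nondecreasing order. Normal monomials of degree at most $m$ correspond bijectively to the products (2): use $d-\sum_jn_j-b$ zeros, then $n_j$ copies of each $j=1,\dots,r-1$, then $a_1+r,\dots,a_b+r$. It suffices to prove that every nonzero admissible $f$ contains a normal monomial, since extracting the normal coefficients is then injective.

Choose a monomial $x^e$ of $f$ with the fewest low exponents, and suppose that $e_i$ or $e_{i+1}$ is low. Collect the terms of $f$ that agree with $x^e$ in all other exponents and in the sum $e_i+e_{i+1}$. They define a homogeneous polynomial $g(x_i,x_{i+1})$. By Proposition 1, $(u-v)^{2r}$ divides $g(u,v)-g(v,u)$.

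By minimality, every monomial of $g$ has a low exponent. Thus $g(u,1)-g(1,u)$ has at most $2r$ terms and vanishes to order at least $2r$ at $u=1$. Descartes' rule of signs forces it to be zero.

Exchanging $e_i$ and $e_{i+1}$ therefore produces another monomial of $f$, with equally many low exponents. A sequence of such exchanges reaches a normal monomial. ∎

## C Proof of Theorem 2

**Part 1: the lower bound.** By affine invariance, we may take $x_i=i-d-1$. The left side of (3) is, up to sign, a finite difference of order $d-1$. So it suffices to show that $i\mapsto\partial_if(x)$ is a polynomial of degree at most $d-2$. The hypotheses $m<m^\star$ and $d\ge r+1$ give
$$m\le d-1,\qquad (m-1)(1+1/r)<d.\tag{5}$$

By Theorem 1 and the product rule, we need only treat $p_j$ with $j\le m$ and $I_a$ with $w(a)\le m$. For $p_j$, the degree is $j-1\le d-2$. If $a$ consists of $b$ zeros, then $I_a=I_{(0)}^b/b!$ is a multiple of $p_r^b$. We may therefore assume that $a$ has a nonzero letter, so its length satisfies $b\le(m-1)/r$.

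The first variation of (1) with respect to $\psi$ is $\int g\,\delta\psi$, where
$$g(t)=\sum_{l=1}^bt^{a_l}U_l(t)V_l(t).$$
Here $U_l(t)$ is the integral of $\prod_{j<l}s_j^{a_j}\psi_x(s_j)$ over $s_1<\dots<s_{l-1}<t$. Likewise, $V_l(t)$ is the integral of $\prod_{j>l}s_j^{a_j}\psi_x(s_j)$ over $t<s_{l+1}<\dots<s_b<0$.

The function $g$ is continuous. Moving $x_i$ by $\delta$ changes $\psi_x$ by $O(|\delta|)$ in $L^1(-\infty,0)$, so higher variations contribute $O(\delta^2)$. Hence
$$\partial_iI_a(x)=G(x_i),\qquad G(y)=\frac d{dy}\int_y^0(t-y)^{r-1}g(t)\,dt,$$
and $G^{(r-1)}=(-1)^r(r-1)!\,g$.

We now count degrees. Let $\mathcal Q_N$ consist of the functions on $[-d,0)$ of the form
$$j+\theta\mapsto P(j,\theta)\qquad(j\in\mathbb Z,\ 0\le\theta<1),$$
where $P$ is a polynomial of degree at most $N$ in $j$. Then $\mathcal Q_N\mathcal Q_{N'}\subseteq\mathcal Q_{N+N'}$. Every antiderivative of an element of $\mathcal Q_N$ lies in $\mathcal Q_{N+1}$, because summing a polynomial raises its degree by one. The identity function lies in $\mathcal Q_1$. Finally, $\psi_x$ vanishes to the left of $-d$, and
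$$\psi_x(j+\theta)=\sum_{\nu=0}^{j+d}(\nu+\theta)^{r-1}$$
lies in $\mathcal Q_r$.

Each integration in $U_l$ or $V_l$ thus adds $a_j+r+1$ to the index. So $g\in\mathcal Q_N$ with $N=\sum_ja_j+(b-1)(r+1)$. After $r-1$ more integrations, $G\in\mathcal Q_{w(a)+b-2}$. By (5),
$$w(a)+b-2\le(m-1)(1+1/r)-1<d-1 .$$
Evaluating at $\theta=0$ proves (a).

**Part 2: the features for the upper bound.** By translation invariance, we may assume that the inputs under consideration have negative entries. Put $\phi_x(s)=\sum_i(s-x_i)_+^r$. For $j\ge0$ and $b\ge1$, define
$$H_{j,b}(x)=\int_{-\infty}^0s^j\phi_x(s)^b\,ds=-\frac{r^b\,b!}{j+1}\,I_{(0,\dots,0,j+1)}(x),$$
where the word has length $b$. The equality follows from $\phi_x'=r\psi_x$. Thus $H_{j,b}$ is admissible of degree $j+rb+1$. We use only $p_1,\dots,p_r$ and those $H_{j,b}$ of degree at most $m^\star$.

Suppose that regular separation fails. There are two cases.

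- **Case A.** Distinct $x,y\in\mathcal C$ have equal features. Put $K=\phi_y-\phi_x$.
- **Case B.** At some $x\in\mathcal C^\circ$, all features have zero derivative in a direction $v\ne0$. Put $y=x$ and $K(s)=-r\sum_iv_i(s-x_i)_+^{r-1}$.

In both cases $K$ is a nonzero piecewise polynomial. Call the entries of $x$ and $y$ *knots*. Then $K$ vanishes to the left of all knots. The conditions on $p_1,\dots,p_r$ make it vanish to their right as well.

Let $\phi_\theta=(1-\theta)\phi_x+\theta\phi_y$. Give the variable $s$ weight $1$ and the variable $u$ weight $r$. The condition on $H_{j,b}$ is the case $W=s^ju^{b-1}$ of the identity
$$\int_{\mathbb R}\int_0^1K(s)\,W(s,\phi_\theta(s))\,d\theta\,ds=0.\tag{6}$$
So (6) holds for every polynomial $W(s,u)$ of weighted degree at most $m^\star-r-1$. We will construct a $W$ that violates it.

**Part 3: counting sign changes.** Let $N$ be the number of sign changes of $K$. The derivative of a nonzero, continuous, compactly supported piecewise polynomial has at least one more sign change than the function itself.

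In Case A, $K^{(r)}/r!$ is a compactly supported integer-valued step function of total variation at most $2d$. It therefore has at most $d-1$ sign changes. In Case B, $K^{(r-1)}$ is a step function supported on $d-1$ intervals of constancy, so it has at most $d-2$ sign changes. In either case,
$$N\le d-r-1.\tag{7}$$

Choose $z_1<\dots<z_N$ such that $K(s)\prod_l(s-z_l)$ has one weak sign almost everywhere. If $N\ge1$, then $K$ is nonzero on some interval to the left of $z_1$, since otherwise $z_1$ could be dropped. In Case A, continuity gives $K(z_l)=0$. So in both cases $\phi_\theta(z_l)$ is independent of $\theta$.

**Part 4: the contradiction.** Starting from $z_1$, form $\lfloor N/(r+1)\rfloor$ consecutive groups of $r+1$ points. For each group $Z$, let $P_Z$ be the polynomial of degree at most $r$ interpolating $\phi_\theta$ on $Z$. It does not depend on $\theta$. Define
$$W(s,u)=\prod_Z\big(u-P_Z(s)\big)\prod_{z_l\text{ ungrouped}}(s-z_l).$$
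Its weighted degree is $N-\lfloor N/(r+1)\rfloor$, which is nondecreasing in $N$. By (7), it is at most $d-r-\lfloor d/(r+1)\rfloor=m^\star-r-1$. Hence (6) applies.

For $s\notin Z$, the interpolation error is
$$\phi_\theta(s)-P_Z(s)=\phi_\theta[Z,s]\prod_{z\in Z}(s-z),$$
where the bracket denotes a divided difference. We use positivity of B-splines (Curry and Schoenberg, 1966): the divided difference of $t\mapsto(t-\xi)_+^r$ at $r+2$ distinct points is nonnegative, and it is positive when $\xi$ lies strictly between the extreme points. It follows that $\phi_\theta[Z,s]\ge0$, so the integrand in (6) has one weak sign.

It remains to show that this integrand is nonzero on a set of positive measure. This is clear if there are no groups. Otherwise, take $s$ in an open interval to the left of $z_1$ on which $K\ne0$. We claim that $(s,z_{r+1})$ contains a knot.

If not, $K$ is a nonzero polynomial on that interval. In Case A, it has degree at most $r$ and vanishes at $z_1,\dots,z_{r+1}$. In Case B, it has degree at most $r-1$ and changes sign at $z_1,\dots,z_r$. Both are impossible.

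This knot lies strictly between the extreme points of $Z\cup\{s\}$ for every group $Z$. So all the divided differences are positive for $0<\theta<1$, contradicting (6). ∎

## D Proof of Theorem 3

**Part 1: the generic rank.** Fix $m$, and let $R_d$ be the generic rank in $d$ variables. We use two classical facts. Iterated integrals multiply according to the shuffle product of words (Ree, 1958). In characteristic zero, the shuffle algebra is the polynomial algebra on the Lyndon words (Radford, 1979).

Shuffling respects weight. By Theorem 1, $\mathcal F_{d,m}$ therefore generates the same algebra as the following $L(m)$ polynomials: the $p_j$ with $1\le j\le\min(m,r-1)$, and the $I_a$ with $a$ Lyndon and $w(a)\le m$. By the Jacobian criterion, $R_d$ is their transcendence degree.

Let $\mathfrak p_d$ be the prime ideal of relations among these polynomials. Setting $x_{d+1}=0$ gives $\mathfrak p_{d+1}\subseteq\mathfrak p_d$. Radford's theorem and the independence in Theorem 1 give $\bigcap_d\mathfrak p_d=0$. A descending chain of primes in a polynomial ring in finitely many variables stabilizes. So $R_d$ is nondecreasing and eventually equals $L(m)$.

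Let $e$ be least with $R_e<e$. There is a nonzero polynomial vector field on $\mathbb R^e$ that annihilates $\mathcal F_{e,m}$. Now let $d\ge e$. By Proposition 1, freezing all but $e$ consecutive variables of an element of $\mathcal F_{d,m}$ gives an element of $\mathcal F_{e,m}$.

Placing the vector field in each of the $d-e+1$ windows thus gives fields that annihilate $\mathcal F_{d,m}$. Their last nonzero coordinates occupy different positions, so they are generically independent. Hence
$$R_d\le e-1=R_{e-1}\le R_d.$$
It follows that $e-1=L(m)$ and that $R_d=\min(d,L(m))$ for all $d$. The constant rank theorem now gives (a).

**Part 2: growth.** The number $N_w$ of words of weight $w$ has generating function
$$\Big(1-\sum_{j\ge r}q^j\Big)^{-1}=\frac{1-q}{1-q-q^r}.$$
The letter weights have greatest common divisor one, so $1/\lambda$ is the unique pole of least modulus. It is simple, and so $N_w=\Theta(\lambda^w)$.

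At most $\sum_{j\le w/2}N_j$ words of weight $w$ are proper powers. Every other word is one of at most $w$ rotations of a Lyndon word. Therefore $L(m)=\lambda^{m+O(\log m)}$, which gives the estimate for $m_0$.

**Part 3: recovery.** Choose $f_1,\dots,f_d\in\mathcal F_{d,m_0}$ whose Jacobian matrix $D$ has $\det D\not\equiv0$. Put
$$B_0=DD^{\mathsf T},\qquad B_1=D\operatorname{diag}(x)D^{\mathsf T}.$$
Their entries have the form $\Gamma(f,g)=\sum_lx_l^j\,\partial_lf\,\partial_lg$ with $j\in\{0,1\}$, and have degree at most $2m_0-1$. Condition 3 of Proposition 1 gives
$$\Gamma(f,g)\circ\tau_i=\Gamma(f\circ\tau_i,g\circ\tau_i)\equiv\Gamma(f,g)\pmod{(x_{i+1}-x_i)^{2r}}.$$
By condition 2, the entries are admissible. So $\Phi_{2m_0-1}(x)$ determines the polynomial
$$\det(tB_0-B_1)=(\det D(x))^2\prod_{i=1}^d(t-x_i).$$
If $\det D(x)\ne0$, this polynomial is nonzero and its roots are the entries of $x$. Any $y\in\mathcal C$ with the same features gives the same polynomial, so $y=x$. ∎

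## E Proof of Theorem 4

It suffices to treat $k=1$, since the spaces shrink as $k$ grows. The constant $C$ may increase from line to line.

**Part 1: a sampling formula.** Describe $x\in\mathcal C\cap[0,1]^d$ by its gaps $t_j=x_{j+1}-x_j$ for $0\le j\le d$, where $x_0=0$ and $x_{d+1}=1$. The vector $t$ ranges over all probability distributions on $\{0,\dots,d\}$, and $A(x)=\sum_{d-j\text{ odd}}t_j$.

We claim that for each $f\in\mathcal F_{d,m}$ there is a polynomial $M$ on $\mathbb R^m$, affine in each variable, such that
$$f(x)=F(t):=\sum_{J\in\{0,\dots,d\}^m}M(\operatorname{sort}J)\,t_{J_1}\cdots t_{J_m}.\tag{8}$$

Translate the inputs to $[-1,0]$. By Theorem 1, it suffices to treat $I_a$ with $b+\sum_la_l\le m$. Let $s_1,\dots,s_m$ be independent and uniform on $[-1,0]$. For a given $s$, the number $|s|^j$ is the probability that $j$ further uniform variables all exceed $s$. Hence
$$I_a=\pm\,\mathbb E\Big[\mathbf 1_E\prod_{l\le b}\psi_x(s_l)\Big]$$
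for an event $E$ depending only on the relative order of $s_1,\dots,s_m$.

The relative order is independent of the order statistics $s_{(l)}$. Averaging over it gives $I_a=\mathbb E\,M(\psi_x(s_{(1)}),\dots,\psi_x(s_{(m)}))$, with $M$ affine in each variable. The function $\psi_x$ is nondecreasing, and the $\psi_x(s_l)$ are independent with law $t$. This proves (8).

Let $\mathbf e_j$ denote the coordinate vectors. For $J\in\{0,\dots,d\}^m$, polarization gives
$$M(\operatorname{sort}J)=\frac1{m!}\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}F\Big(\sum_{l\in S}\mathbf e_{J_l}\Big).$$
By homogeneity of $F$, this is at most $2^mm^m\|f\|/m!\le(2e)^m\|f\|$ in absolute value. All points of $\prod_{l=1}^m\{l-1,l\}$ are sorted and lie in $\{0,\dots,d\}^m$. Interpolating on this grid yields
$$|M(z)|\le(2e)^m\|f\|\prod_{l=1}^m2(|z_l|+d)\qquad(z\in\mathbb C^m).\tag{9}$$

**Part 2: the two inputs.** Put
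$$h=\frac d{\sqrt m}\in[1,d],\qquad\gamma(z)=\exp\Big(-\frac{(z-d/2)^2}{2d\sqrt m}\Big).$$
Let $x^+$ have gaps $\gamma(j)/Z^+$ at even $j$ and zero at odd $j$, where $Z^+$ normalizes their sum. Define $x^-$ and $Z^-$ with the parities reversed. Then $|A(x^+)-A(x^-)|=1$. Also $Z^+\ge e^{-1/2}$, because some even $j\in[0,d]$ is within distance one of $d/2$.

Let $\Sigma^+$ be the sum of $M(\operatorname{sort}J)\prod_l\gamma(J_l)$ over all $J\in\mathbb Z^m$ with even entries. Let $\Sigma^-$ be the same sum over all $J$ with odd entries. Set $\omega(u)=2(|u|+2d)\gamma(u)^{1/2}$. Both $\int\omega$ and $\sup_u\sum_{j\in\mathbb Z}\omega(u+j)$ are $O(d^2)$.

For $j\notin[0,d]$ we have $\gamma(j)^{1/2}\le e^{-h/16}$. By (8) and (9),
$$\big|\Sigma^\pm-(Z^\pm)^mf(x^\pm)\big|\le(Cd^2)^me^{-h/16}\|f\|.\tag{10}$$

**Part 3: cancellation.** Each $J$ in these sums is uniquely $\delta+j\mathbf 1$, with $j\in\mathbb Z$ and $\delta\in\{0\}\times(2\mathbb Z)^{m-1}$. Sorting commutes with adding $j\mathbf 1$. Therefore
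$$\Sigma^+-\Sigma^-=\sum_\delta\sum_{j\in\mathbb Z}(-1)^jg_\delta(j),\qquad g_\delta(z)=M(\operatorname{sort}\delta+z\mathbf 1)\prod_l\gamma(\delta_l+z).$$
Each $g_\delta$ is entire and real on the real axis, with Gaussian decay in horizontal strips. Integrating $g_\delta(z)/\sin(\pi z)$ along the lines $\operatorname{Im}z=\pm h$ gives
$$\Big|\sum_j(-1)^jg_\delta(j)\Big|\le\frac1{\sinh\pi h}\int_{\mathbb R}|g_\delta(u+ih)|\,du .$$
On these lines, the $m$ Gaussian factors together grow by $\exp(mh^2/(2d\sqrt m))=e^{h/2}$. By (9),
$$|g_\delta(u+ih)|\le(2e)^me^{h/2}\|f\|\prod_l\omega(\delta_l+u).$$
Sum over $\delta$, integrate, and use $e^{h/2}/\sinh\pi h\le e^{-h}$ for $h\ge1$. This gives $|\Sigma^+-\Sigma^-|\le(Cd^2)^me^{-h}\|f\|$. Together with (10),
$$\big|(Z^+)^mf(x^+)-(Z^-)^mf(x^-)\big|\le(Cd^2)^me^{-h/16}\|f\| .$$
Apply this to $f-f(x^-)$, whose norm is at most $2\|f\|$, and divide by $(Z^+)^m$. This proves (4).

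**Part 4: the readout.** For small enough $c$, the assumption $m\le c(d/\log d)^{2/3}$ gives $m\log(Cd^2)\le h/32$ and $h\ge d^{2/3}$. The feature vectors at $x^+$ and $x^-$ then differ by at most $\exp(-d^{2/3}/32)$ in maximum norm. The two values of the readout differ by at least $1/3$, which gives the stated Lipschitz bound. ∎
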